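# Polylogarithmic Mistakes in Polynomial Time Using Bandit Feedback, for Random Linear Classifiers with a Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass learner with bandit feedback is told only whether its prediction was right. On separable data without a margin, the known polynomial-time learners guarantee about $\sqrt T$ mistakes in $T$ trials. We break this barrier for every sequence of examples, under two restrictions. The number of classes $K$ is fixed, and the labels come, without noise, from a linear classifier drawn from a known log-concave prior independently of the examples. In dimension $d$, our algorithm makes at most $(2d)^{O(K\log K)}(\ln T)^{7/2}\delta^{-3/2}$ mistakes with probability $1-\delta$. For each fixed $\alpha>0$, another tuning makes $\mathrm{poly}(d)\,T^{\alpha}$ mistakes in expectation. For the standard Gaussian prior the running time is polynomial. For other priors it is polynomial given a sampler for the prior restricted to polyhedral cones. The algorithm stays passive until an alarm, trained from the feedback, anticipates an error. Log-concavity implies that a polynomial threshold of constant degree is a good alarm. We also show that, for three classes, the same expected guarantee for every classifier would give a polynomial-time learner for intersections of two halfspaces.

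## 1. Introduction

In online multiclass classification, a learner receives $x^t\in\mathbb R^d$ at trial $t$ and predicts a label $\tilde y^t\in[K]$. Under *full information* it then sees the true label $y^t$. Under *bandit feedback* it sees only $\mathbb I[\tilde y^t=y^t]$, as when a recommendation is either clicked or ignored. Its performance is the number of mistakes $M=\sum_{t=1}^T\mathbb I[\tilde y^t\ne y^t]$.

For linear classifiers the two kinds of feedback differ geometrically. A known label confines the weights to a convex cone. A rejected prediction confines them to the complement of a cone. The Banditron (Kakade et al., 2008) obtains convex constraints by guessing at random on a fraction of the trials. Balancing this exploration against slower learning gives $\sqrt T$ mistakes on separable data.

Arora and Manwani (2020) seek a bandit learner that performs comparably to a full information learner. Their passive-aggressive updates treat all competing classes, called *support classes*, together. Their bounds involve an importance-weighted loss of a comparator, whose expectation is positive even on separable data. They therefore leave open whether an efficient learner can avoid the cost of blind exploration.

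We study this question in the model of Haussler et al. (1994), where the examples are arbitrary and the target is random. An efficient full information learner makes $O(Kd\ln(KT))$ expected mistakes in this model. We show that, for fixed $K$, a polylogarithmic dependence on $T$ is also possible under bandit feedback. Our contributions are the following.

1. We propose alarm-guided exploration under bandit feedback (AEBF). It uses rejected predictions to learn where to explore, so its version space stays convex.
2. For every sequence of examples and every known log-concave prior, we prove a polylogarithmic mistake bound that holds with probability $1-\delta$. We also prove an expected bound of order $T^\alpha$ for every $\alpha>0$ (Theorem 8). Both are polynomial in $d$ for fixed $K$ and $\alpha$. No margin is assumed.
3. We show that AEBF runs in polynomial time for fixed $K$ and the standard Gaussian prior (Theorem 9).
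4. We show that any exponent $\alpha<1/2$ for *all* three-class classifiers would make intersections of two halfspaces learnable in polynomial time (Proposition 10).

We do not settle the problem for worst-case classifiers, and our bounds are exponential in $K\log K$.

## 2. Related Work

### Learning Under Full Information

Passive-aggressive algorithms (Crammer et al., 2006) have finite mistake bounds on data with a margin. The ellipsoid method makes the dependence on the margin logarithmic (Maass and Turán, 1994). Haussler et al. (1994) bound the mistakes of the Gibbs rule, which predicts with a sample from the posterior, by the entropy of the label sequence. Lemma 1 is their argument applied to a subsample. Freund et al. (1997) use posterior samples to decide which labels to request.

Each class of a linear classifier is an intersection of halfspaces. A standard way to express an intersection as a polynomial threshold is to add rational functions and clear denominators (Beigel et al., 1995; Klivans and Servedio, 2008), using the geometric scales of Newman (1964). We use this device too. For an exact representation, its degree grows with the logarithm of the inverse margin. Our new observation is that under a log-concave posterior, constantly many scales give a one-sided approximation that is good enough to guide exploration.

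### Learning Under Bandit Feedback

Without computational limits, bandit feedback multiplies the optimal mistake bound by $O(K)$ (Filmus et al., 2024). Daniely and Helbertal (2013) give nearly optimal, inefficient learners for large-margin classifiers. The efficient algorithms of Kakade et al. (2008), Beygelzimer et al. (2017) and van der Hoeven (2020) have bounds of order $\sqrt T$ on separable data. Crammer and Gentile (2013) explore according to a confidence estimate, under a linear model of the class probabilities. Zhong and Daucé (2015) and Arora and Manwani (2020) adapt passive-aggressive updates.

The closest work is that of Beygelzimer et al. (2019). For margin $\gamma$, their kernel algorithm makes at most
$$\min\big(2^{\tilde O(K\log^2(1/\gamma))},\,2^{\tilde O(\sqrt{1/\gamma}\log K)}\big)$$
mistakes, for every classifier. A random classifier can have margin of order $1/T$ on $T$ examples, and then this bound exceeds $T$. They also prove that finding a classifier consistent with accepted and rejected labels is NP-hard. AEBF never solves that problem.

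Trading false alarms against missed errors is central to apple tasting (Helmbold et al., 2000). Subsampling to avoid corrupted examples goes back to Kearns and Li (1993). Our alarm updates use both ideas.

## 3. Learning a Random Classifier Under Full Information

Fix $K,T\ge2$ and nonzero examples $x^1,\dots,x^T\in\mathbb R^d$, which are revealed one at a time. Let $N=Kd$. The classifier $W=(w_1,\dots,w_K)$ is drawn from a distribution $\mu$ on $\mathbb R^N$ with a log-concave density. The labels
$$y^t=\arg\max_{r\in[K]}\,w_r\cdot x^t$$
are almost surely unique.

The learner knows $T$ and the mean and covariance of $\mu$. It also has a *sampler*. Given a polyhedral cone $C$, the sampler reports whether $\mu(C)>0$ and, if so, draws from the conditional distribution $\mu_C$. Section 5 implements the sampler for the Gaussian prior.

The labels are determined by the cell containing $W$ in an arrangement of at most $T\binom K2$ hyperplanes. So there are at most $(K^2T)^N$ label sequences. Put
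$$H=N\ln(K^2T).$$

We will compare our algorithm with the following *reference experiment*, whose probability law we denote by $P_0$. Each example is stored with its true label with probability $p$, independently of everything else. Let $C^t$ be the cone of classifiers that agree with the examples stored before trial $t$. Given the stored indices and labels, $W$ has law $\mu_{C^t}$, which is log-concave. The *Gibbs label* $\hat y^t$ is the label that a fresh sample from $\mu_{C^t}$ assigns to $x^t$. We call trial $t$ an *error* if $\hat y^t\neq y^t$.

**Lemma 1** $\ \sum_{t=1}^TP_0[\text{trial }t\text{ is an error}]\le H/p$.

All proofs are in the supplementary material after the references.

The case $p=1$ is full information. A bandit learner can simulate the experiment by guessing uniformly with probability $Kp$ in each trial. Its bound is then $KpT+H/p$, which is at least $2\sqrt{KHT}$. We will remove the term $KpT$.

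## 4. Proposed Approach: Alarm-Guided Exploration Under Bandit Feedback

When the Gibbs label is right, predicting it reveals the true label at no cost. So the simulation needs exploration only on errors. The posterior need not identify these trials, since it may give every trial the same small probability of error. AEBF therefore trains a separate alarm.

The algorithm takes an integer $J\ge2$ and a number $\beta\in[1/T,1)$. Put $\lambda=2^{1-J}\le1/2$.

### 4.1. Determining the Support Class Set

Given $C^t$ and $\hat y^t$, define the linear functions
$$z_r(W)=(w_r-w_{\hat y^t})\cdot x^t,\qquad r\ne\hat y^t .$$
The *support class set* $S^t$ consists of the classes $r\neq\hat y^t$ with $\mu(C^t\cap\{z_r>0\})>0$. These are the classes that may still outscore $\hat y^t$.

For each $r\in S^t$, draw $m$ samples from $\mu$ conditioned on $C^t\cap\{z_r>0\}$. Let $s_r>0$ be the largest value of $z_r$ among them. It estimates how far class $r$ leads when it does lead. We say that trial $t$ is

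- *deep* if $z_r(W)>s_r$ for some $r\in S^t$;
- *close* if $z_r(W)\ge-\lambda s_r$ for some $r\in S^t$.

The learner observes neither property. The next lemma says that deep trials are much rarer than errors, while close trials are only moderately more frequent.

**Lemma 2** For every trial,
$$P_0[\text{deep}]\le\frac Km\,P_0[\text{error}],\qquad P_0[\text{close}]\le2Km^{\lambda}\,P_0[\text{error}].$$

### 4.2. The Alarm Polynomial

We next separate errors that are not deep from trials that are not close. For $r\in S^t$, cover $[0,s_r]$ by the $J$ intervals
$$[0,\lambda s_r],\quad[\lambda s_r,2\lambda s_r],\quad\dots,\quad[s_r/2,s_r].$$
Let $c_{rj}$ and $h_{rj}$ be the centre and half-length of the $j$-th interval. Let $q$ be the least even integer with $3^q\ge4KJ$. Define
$$Q_{rj}=h_{rj}^q+(z_r-c_{rj})^q,\qquad F^t=\Bigg(\sum_{r\in S^t}\sum_{j=1}^J\frac{h_{rj}^q}{Q_{rj}}-\frac38\Bigg)\prod_{r\in S^t}\prod_{j=1}^JQ_{rj}.\tag{1}$$

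Write $W=\bar W+\Sigma^{1/2}V$, where $\bar W$ and $\Sigma$ are the mean and covariance of $\mu$. Then $F^t$ is a polynomial in $V$ of degree at most $D=qJK$, and the learner can compute its coefficients. We identify each such polynomial with its coefficient vector in $\mathbb R^n$, where
$$n=\binom{N+D}{D}\le\big(e(d+1)\big)^D.$$
Thus $F^t(V)=F^t\cdot\Phi$, where $\Phi$ is the vector of monomials of $V$. The vector $\Phi$ is the same in every trial.

Put $\zeta=(2K^2T^2)^{-2}$ and $\gamma=\frac1{8KJ}\big(\frac{\zeta}{10N}\big)^D$. We call $W$ *regular* if the following conditions hold.

- $\|V\|_\infty\le NT$.
- For all $t$ and $r\ne r'$, the affine function $z=(w_r-w_{r'})\cdot x^t$ of $V$ satisfies $|z(V)|\ge\zeta\|z\|_2$.
- The classifiers that give the same $T$ labels as $W$ have positive $\mu$-measure.

**Lemma 3** $W$ is regular with probability at least $1-1/T$. Suppose that $W$ is regular and that $C^t$ is defined by correctly labelled examples from the sequence.

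(a) If trial $t$ is an error and is not deep, then $F^t\cdot\Phi\ge\gamma\|F^t\|_2$.

(b) If trial $t$ is not close, then $F^t\cdot\Phi\le-\gamma\|F^t\|_2$.

### 4.3. AEBF Updates

The algorithm searches for $\Phi$ with an ellipsoid $\mathcal E\subset\mathbb R^n$ with centre $\theta$. The alarm sounds when $F^t\cdot\theta\ge0$. A *miss* is an error without an alarm. A *false alarm* is an alarm without an error.

An *update* replaces $\mathcal E$ by the smallest ellipsoid containing one half of it. This takes $O(n^2)$ operations and multiplies the volume by at most $e^{-1/(2n+2)}$ (Grötschel et al., 1988). The initial ellipsoid $\mathcal E_0$ is the ball of radius $R=2\sqrt n\,(NT)^D$ about the origin.

A false alarm on a close trial can lead to an update that discards $\Phi$. The algorithm therefore works in phases, and reacts to false alarms less often in each new phase. The parameters are
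$$U=\lfloor2n(n+1)\ln(R/\gamma)\rfloor+1,\quad L=\lceil\log_2T\rceil+1,\quad p=\frac1{2UL},\quad m=\Big\lceil\frac{2KH}{p\beta}\Big\rceil .$$
Let $\rho_i=2^{-i}$ for $0\le i<L-1$, and $\rho_i=0$ for $i\ge L-1$. Note that $Kp\le1/2$.

> **Algorithm 1** Alarm-Guided Exploration Under Bandit Feedback (AEBF)
>
> **Input:** $J$, $\beta$, $T$.
>
> **Initialize:** no stored examples, $\mathcal E=\mathcal E_0$, phase $i=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $x^t$. Let $C^t$ be the cone of classifiers that agree with the stored examples. Draw the Gibbs label $\hat y^t$.
> 2. Compute $S^t$, the values $s_r$ and $F^t$. Sound the alarm if $F^t\cdot\theta\ge0$.
> 3. Draw $\xi\sim\mathrm{Bernoulli}(Kp)$ and a uniform $a\in[K]$. Predict $\tilde y^t=a$ if the alarm sounded and $\xi=1$. Otherwise predict $\tilde y^t=\hat y^t$.
> 4. If the prediction was right, $\xi=1$ and $a=\tilde y^t$, store $(x^t,\tilde y^t)$.
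> 5. If there was no alarm and the prediction was wrong, update $\mathcal E$, keeping the half where $F^t\cdot(u-\theta)\ge0$.
> 6. If the alarm sounded, $\xi=0$ and the prediction was right, then with probability $\rho_i$ update $\mathcal E$, keeping the half where $F^t\cdot(u-\theta)\le0$.
> 7. If phase $i$ now contains $U$ updates, reset $\mathcal E=\mathcal E_0$ and start phase $i+1$. The stored examples are kept.

## 5. Mistake Bound Analysis

Probabilities without a subscript refer to AEBF, and are over $W$ and the algorithm's coins. Let $\mathcal A_t$ be the event that $W$ is regular and no trial before $t$ is deep. These events decrease with $t$.

**Lemma 4** On $\mathcal A_t$, every phase completed before trial $t$ contains an update made in Step 6 on a close trial. Consequently, trial $t$ lies in one of the phases $0,\dots,L-1$, and at most $UL$ misses precede it.

The stored sample depends on $W$, because a missed example is never stored. So $\mu_{C^t}$ is not the true posterior. The next lemma shows that this costs only a factor of two.

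**Lemma 5** Let $B$ be the event that trial $t$ is an error, the event that it is deep, or the event that it is close. Then $P[\mathcal A_t\cap B]\le2P_0[B]$.

**Lemma 6** Among the trials $t$ for which $\mathcal A_t$ holds, let $A$ be the number of false alarms and $Y$ the number of close trials. Then $E[A]\le2U+4U\,E[Y]$.

Together, these lemmas give the general bound. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 7 (Mistake Bound of AEBF)** Let $x^1,\dots,x^T$ be any fixed sequence of nonzero examples. Let the labels come from $W\sim\mu$, where $\mu$ has a log-concave density. Run AEBF with the sampler for $\mu$, with $J\ge2$ and $\beta\in[1/T,1)$. Then $P[\mathcal A_{T+1}]\ge1-\beta-1/T$, and
$$E\big[M\,\mathbb I_{\mathcal A_{T+1}}\big]\le4ULH+17K^2UHm^\lambda\le(2d)^{O(KJ\log(KJ))}(\ln T)^{7/2}\beta^{-\lambda}.$$

**Theorem 8 (Main Bounds)** Under the assumptions of Theorem 7, the following hold.

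(a) For every $\delta\in(0,1)$, AEBF with $J=2$ and a suitable $\beta$ satisfies, with probability at least $1-\delta$,
$$M\le(2d)^{O(K\log K)}(\ln T)^{7/2}\,\delta^{-3/2}.$$

(b) For every $\alpha\in(0,1/2]$, AEBF with $J=1+\lceil\log_2(1/\alpha)\rceil$ and $\beta=1/T$ satisfies
$$E[M]\le(2d)^{O(KJ\log(KJ))}(\ln T)^{7/2}\,T^{\alpha}.$$

The bounds do not depend on the norms of the examples, on a margin, or on the shape of the prior. By averaging, they hold for every random sequence of examples that is independent of $W$. If an adversary sees $W$ and then chooses among $\Gamma$ fixed sequences, bound (b) grows by a factor of at most $\Gamma$.

**Theorem 9 (Running Time)** Apart from the sampler, AEBF uses $(2d)^{O(D)}\mathrm{poly}(T)$ arithmetic operations. The number of sampler calls has the same bound. Suppose that $\mu$ is standard Gaussian and that the examples have $b$-bit rational entries. Then the guarantees of Theorem 8 can be achieved with $(2d)^{O(D)}\mathrm{poly}(T,b)$ operations in total. This is polynomial for fixed $K$ and $J$.

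## 6. The Role of the Prior

It is natural to ask for Theorem 8(b) for every classifier. Already for three classes, this would solve a long-standing problem in binary classification.

**Proposition 10** Let $K=3$ and $\alpha<1/2$. Suppose that a bandit learner runs in time $\mathrm{poly}(d,b,T)$. Suppose also that it makes at most $\mathrm{poly}(d,b)\,T^\alpha$ expected mistakes on every linearly separable sequence with $b$-bit entries. Then intersections of two halfspaces are PAC learnable in polynomial time under every distribution on $b$-bit inputs.

No such PAC learner is known to us. For a growing number of halfspaces, the PAC problem is hard under lattice assumptions (Tiegel, 2024).

## 7. Conclusion

For a fixed number of classes and any sequence of examples, most linear classifiers under a known log-concave prior can be learned from bandit feedback with polylogarithmically many mistakes. Given a sampler for the prior, this takes polynomial time. The learner never has to decide which class a rejected example belongs to. It only has to anticipate rejections, and log-concavity makes that a problem of constant degree.

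The exponents are large, and we do not claim that AEBF is practical. We leave open whether the dependence on $K$ can be made polynomial, and whether $\mathrm{poly}(d,\ln T)$ mistakes are achievable efficiently in expectation. We have not treated label noise or adaptively chosen examples.

## Supplementary Material: Proofs

We use two facts about log-concave distributions.

- Their one-dimensional marginals are log-concave and have log-concave tail functions (Prékopa, 1973).
- A log-concave density on $\mathbb R$ with variance $1$ is at most $1$ everywhere (Lovász and Vempala, 2007).

### Proof of Lemma 1

Let $\pi^t$ be the law of $y^t$ given the indices and labels stored before trial $t$. The conditional probability of an error is
$$\sum_r\pi^t_r(1-\pi^t_r)\le\sum_r\pi^t_r\ln(1/\pi^t_r).$$
The ratio $\mu(C^{t+1})/\mu(C^t)$ equals $\pi^t_{y^t}$ if example $t$ is stored, and equals $1$ otherwise. Hence
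$$p\,P_0[\text{trial }t\text{ is an error}]\le E_0\ln\frac{\mu(C^t)}{\mu(C^{t+1})}.$$
The right-hand sides sum to $E_0\ln(1/\mu(C^{T+1}))$. The cone $C^{T+1}$ contains every classifier that gives the same $T$ labels as $W$. So the sum is at most the entropy of the label sequence, which is at most $H$. ∎

### Proof of Lemma 2

Condition on the stored indices and labels and on $\hat y^t$. Then $W$ still has law $\mu_{C^t}$, and it is independent of the values $s_r$. Let $\varepsilon$ be the conditional probability of an error.

Fix $r\in S^t$ and let $G(u)=\mu_{C^t}(z_r>u)$. This function is continuous and log-concave. Also $G(0)\le\varepsilon$, because $z_r>0$ implies an error.

The ratio $Z=G(s_r)/G(0)$ is the minimum of $m$ independent uniform variables on $[0,1]$. Therefore
$$E_0[G(s_r)]=G(0)/(m+1)\le\varepsilon/m.$$

Next, $0=\frac1{1+\lambda}(-\lambda s_r)+\frac\lambda{1+\lambda}s_r$. Log-concavity gives $G(0)^{1+\lambda}\ge G(-\lambda s_r)\,G(s_r)^\lambda$, that is,
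$$G(-\lambda s_r)\le G(0)\,Z^{-\lambda}.$$
Since $P_0[Z\le v]\le mv$,
$$E_0[Z^{-\lambda}]\le\int_0^\infty\min\{1,\,m\,u^{-1/\lambda}\}\,du=\frac{m^\lambda}{1-\lambda}\le2m^\lambda .$$
So $E_0[G(-\lambda s_r)]\le2m^\lambda\varepsilon$. Sum both estimates over $r\in S^t$ and remove the conditioning. ∎

### Proof of Lemma 3

*Probability of regularity.* By Chebyshev's inequality, the first condition fails with probability at most $N/(NT)^2\le1/(2T)$. The third holds almost surely, since there are finitely many label sequences.

For the second, write $z=v\cdot V+v_0$ and normalize so that $\|v\|_2^2+v_0^2=1$. There are two cases.

- If $\|v\|_2\ge\sqrt\zeta$, the density of $z$ is at most $\zeta^{-1/2}$. So $P[|z|<\zeta]\le2\sqrt\zeta$.
- Otherwise $|v_0|\ge3/4$, and $|z|<\zeta$ forces $|v\cdot V|\ge1/2$. This has probability at most $4\zeta\le2\sqrt\zeta$.

Up to sign there are at most $K^2T/2$ functions $z$. So the second condition fails with probability at most $K^2T\sqrt\zeta=1/(2T)$.

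*Sign of $F^t$.* Let $\Pi=\prod_{r,j}Q_{rj}(V)>0$.

In case (a), every classifier with the same labels as $W$ lies in $C^t\cap\{z_{y^t}>0\}$, so $y^t\in S^t$. As the trial is not deep, $z_{y^t}(W)\in(0,s_{y^t}]$. This value lies in one of the $J$ intervals, and the corresponding term of the sum in (1) is at least $1/2$. All terms are positive, so $F^t(V)\ge\Pi/8$.

In case (b), $z_r(W)<-\lambda s_r$ for all $r\in S^t$. We have $c_{r1}=h_{r1}=\lambda s_r/2$, and $c_{rj}=3h_{rj}$ for $j\ge2$. So $|z_r(W)-c_{rj}|\ge3h_{rj}$ for all $r$ and $j$. Each term of the sum is at most $3^{-q}\le1/(4KJ)$. The sum is at most $1/4$, and $F^t(V)\le-\Pi/8$.

*Size of $F^t$.* Multiplying $z_r$ and $s_r$ by the same positive number multiplies $F^t$ and $\Pi$ by a common positive factor. So we may assume $\|z_r\|_2=1$. Then $\|z_r\|_1\le\sqrt{N+1}\le N$.

Fix $r$ and $j$, drop the indices, and let $\omega=\max\{h,|z(V)-c|\}$. Then $Q(V)\ge\omega^q$. Since $c\le3h$, regularity gives $\zeta\le|z(V)|\le4\omega$. The $\ell_1$ norm of the coefficients is submultiplicative, so
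$$\max\{h^q,\|Q\|_1\}\le2(N+3h)^q\le2\,(7N\omega/\zeta)^q\le(10N/\zeta)^q\,Q(V).$$
Expanding (1) gives at most $KJ$ products. Therefore
$$\|F^t\|_2\le\|F^t\|_1\le KJ(10N/\zeta)^D\,\Pi=\frac{\Pi}{8\gamma}.$$
Both claims follow. ∎

### Proof of Lemma 4

Let $W$ be regular, and let $\mathcal B$ be the ball of radius $\gamma$ about $\Phi$. Since $\|\Phi\|_2\le\sqrt n(NT)^D$, we have $\mathcal B\subset\mathcal E_0$.

Consider an update in Step 5 on a trial $\tau$ that is not deep. This trial is a miss. By Lemma 3(a), every $u\in\mathcal B$ satisfies $F^\tau\cdot u\ge0>F^\tau\cdot\theta$.

Now consider an update in Step 6 on a trial $\tau$ that is not close. By Lemma 3(b), every $u\in\mathcal B$ satisfies $F^\tau\cdot u\le0\le F^\tau\cdot\theta$.

Updates of these two kinds preserve the inclusion $\mathcal B\subset\mathcal E$. However, after $U$ updates the volume of $\mathcal E$ is at most
$$e^{-U/(2n+2)}\,\mathrm{vol}(\mathcal E_0)<(\gamma/R)^n\,\mathrm{vol}(\mathcal E_0)=\mathrm{vol}(\mathcal B).$$
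So every completed phase contains an update of neither kind. On $\mathcal A_t$, such an update before trial $t$ must be made in Step 6 on a close trial.

Phase $L-1$ has no updates in Step 6, so it is not completed before trial $t$. Every miss causes an update, and each phase has at most $U$ updates. This gives the bound $UL$. ∎

### Proof of Lemma 5

Let $\kappa_\tau\in\{0,1\}$ indicate that example $\tau$ is stored. By Steps 3 and 4, $\kappa_\tau=1$ exactly when $\xi=1$, $a=y^\tau$, and trial $\tau$ is not a miss. Whether the trial is a miss is determined before $\xi$ and $a$ are drawn. So, given $W$ and everything up to Step 2 of trial $\tau$, the example is stored with probability $0$ on a miss and with probability $p$ otherwise.

Fix $W$ and a pattern $k\in\{0,1\}^{t-1}$. Put $\nu(1)=p$ and $\nu(0)=1-p$. Let $X_\tau$ be the number of misses in trials $1,\dots,\tau$, and define
$$\Psi_\tau=(1-p)^{X_\tau}\,\mathbb I[\kappa_1=k_1,\dots,\kappa_\tau=k_\tau],\qquad\Psi_0=1.$$
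Condition on everything up to Step 2 of trial $\tau$.

- If the trial is not a miss, the expectation of $\Psi_\tau$ is $\nu(k_\tau)\Psi_{\tau-1}$.
- If it is a miss, the expectation is $(1-p)\,\mathbb I[k_\tau=0]\,\Psi_{\tau-1}\le\nu(k_\tau)\Psi_{\tau-1}$.

Hence $E[\Psi_{t-1}\mid W]\le\prod_{\tau<t}\nu(k_\tau)$. On $\mathcal A_t$, Lemma 4 gives $(1-p)^{X_{t-1}}\ge1-pUL=1/2$. Therefore
$$P\big[\mathcal A_t,\ (\kappa_1,\dots,\kappa_{t-1})=k\mid W\big]\le2\prod_{\tau<t}\nu(k_\tau).\tag{2}$$
The product is the probability of the pattern $k$ in the reference experiment.

The cone $C^t$ is a function of $(W,k)$. The label $\hat y^t$ and the values $s_r$ are generated from $C^t$ and $x^t$ with fresh coins. So, given $W$ and the whole past, the probability of $B$ is a function $f(W,k)$. This function is the same in both experiments. The event $\mathcal A_t$ is determined by $W$ and the past. Multiply (2) by $f(W,k)$, sum over $k$, and integrate over $W$. ∎

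### Proof of Lemma 6

Call trial $t$ *counted* if $\mathcal A_t$ holds. This is determined by $W$ and the trials before $t$. Let $A_i$ and $Y_i$ be the contributions of phase $i$ to $A$ and $Y$. Let $\mathcal R_i$ be the event that phase $i$ contains a counted trial. By Lemma 4, only $i\le L-1$ can contribute.

A false alarm in phase $i$ causes an update with conditional probability $(1-Kp)\rho_i\ge\rho_i/2$. A phase has at most $U$ updates. So for $i<L-1$,
$$E[A_i]\le2^{i+1}U\,P[\mathcal R_i].$$
The same holds for $i=L-1$, because then $A_i\le T\le2^i$.

Let $i\ge1$. If $\mathcal R_i$ occurs, Lemma 4 shows that phase $i-1$ had an update in Step 6 on a counted close trial. Each such trial causes that update with conditional probability at most $\rho_{i-1}$. Thus
$$P[\mathcal R_i]\le2^{-(i-1)}E[Y_{i-1}].$$
It follows that $E[A_0]\le2U$ and $E[A_i]\le4U\,E[Y_{i-1}]$ for $i\ge1$. Sum over $i$. ∎

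### Proof of Theorem 7

Lemmas 1, 2 and 5 give
$$\sum_tP[\mathcal A_t,\text{ error}]\le\frac{2H}p,\qquad\sum_tP[\mathcal A_t,\text{ deep}]\le\frac{2KH}{pm}\le\beta,\qquad E[Y]\le\frac{4Km^\lambda H}p .$$
If $\mathcal A_{T+1}$ fails, then either $W$ is not regular, or $\mathcal A_t$ holds at the first deep trial $t$. So it fails with probability at most $1/T+\beta$.

A mistake occurs only on an error, or on a false alarm with $\xi=1$. Since $\mathcal A_{T+1}\subset\mathcal A_t$, Lemma 6 gives
$$E\big[M\,\mathbb I_{\mathcal A_{T+1}}\big]\le\frac{2H}p+Kp\Big(2U+\frac{16UKm^\lambda H}p\Big)=4ULH+\frac KL+16K^2UHm^\lambda .$$
This proves the first inequality.

For the second, note that $D=O(KJ\log(KJ))$ and $\ln(R/\gamma)=O(D\ln(NT))$. So each of $U$, $L$ and $H$ is at most $(2d)^{O(D)}\ln T$. Hence $m\le(2d)^{O(D)}(\ln T)^3/\beta$. As $\lambda\le1/2$, we get $m^\lambda\le(2d)^{O(D)}(\ln T)^{3/2}\beta^{-\lambda}$. ∎

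### Proof of Theorem 8

(a) If $\delta<4/T$, the bound follows from $M\le T$. Otherwise take $\beta=\delta/4$, and let $M_0$ be the bound of Theorem 7 with $\lambda=1/2$. By Markov's inequality,
$$P[M>M_0/\beta]\le\beta+\beta+1/T\le3\delta/4 .$$

(b) Here $\lambda\le\alpha$, so $\beta^{-\lambda}\le T^\alpha$. The complement of $\mathcal A_{T+1}$ has probability at most $2/T$, so it contributes at most $2$ to $E[M]$. ∎

### Proof of Theorem 9

A trial uses $O(Km)$ sampler calls, and $m\le(2d)^{O(D)}T(\ln T)^3$. Computing the values $s_r$ takes $O(Kmd)$ operations. Expanding (1) and updating the ellipsoid take $\mathrm{poly}(n)$ operations. This proves the first claim.

Now let $\mu$ be standard Gaussian. Each cone given to the sampler is defined by at most $KT$ strict homogeneous inequalities with $b$-bit coefficients. Linear programming decides whether the cone is empty. If it is not, linear programming also finds a ball of radius $2^{-\mathrm{poly}(N,b)}$ inside its intersection with the unit ball (Grötschel et al., 1988).

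A convex body with a membership oracle and known inner and outer balls can be sampled uniformly to within total variation distance $\eta$. The time is polynomial in the dimension, in $1/\eta$, and in the logarithm of the ratio of the radii (Dyer et al., 1991; Lovász and Vempala, 2007). Take the direction of a uniform point of our body, and multiply it by the length of an independent standard Gaussian vector. The result has the Gaussian law conditioned on the cone.

Choose $\eta=1/(T^2(1+Km))$. There are at most $T(1+Km)$ draws, so the whole run is within total variation distance $1/T$ of an exact run. This adds at most $1$ to $E[M]$. In the nontrivial case of Theorem 8(a), it adds at most $1/T\le\delta/4$ to the failure probability. ∎

### Proof of Proposition 10

The domain is finite. After adding a constant coordinate and perturbing the thresholds, we may assume that $x$ is positive exactly when $u\cdot x>0$ and $v\cdot x>0$. We may also assume that the scores $(0,-u\cdot x,-v\cdot x)$ never tie. These scores define a three-class linear classifier whose class $1$ is the positive set.

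Choose $T=\mathrm{poly}(d,b)$ with $T\ge256$, so large that the assumed mistake bound is at most $\sqrt T/16$. By boosting (Schapire, 1990), it suffices to find a hypothesis with accuracy $1/2+\Omega(T^{-1/2})$. We may assume that the probability of a positive example is within $1/(32\sqrt T)$ of $1/2$, since otherwise a constant hypothesis works.

Run the bandit learner on $T$ independent examples. Each is drawn from the negative examples with probability $T^{-1/2}$, and from the positive examples otherwise. Let $\tau$ be the first trial in which the example is negative and the prediction is not $1$. Before $\tau$, the binary labels determine the feedback, so we can simulate the run.

If $\tau>T$, every negative example is a mistake. By Chebyshev's inequality, there are at least $\sqrt T/2$ negative examples with probability at least $3/4$. By Markov's inequality, there are that many mistakes with probability at most $1/8$. So $P[\tau\le T]\ge1/2$.

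Define a randomized hypothesis $g_t$. It outputs "negative" on $x$ if $\tau\ge t$ and the learner, in its state before trial $t$, predicts a label other than $1$ on $x$. Otherwise it outputs "positive". Let $f_t^-$ and $f_t^+$ be its probabilities of outputting "negative" on a negative and on a positive example. Then
$$T^{-1/2}\sum_tE[f_t^-]=P[\tau\le T]\ge\tfrac12,\qquad(1-T^{-1/2})\sum_tE[f_t^+]\le\frac{\sqrt T}{16}.$$
For uniformly random $t$, it follows that $E[f_t^--f_t^+]\ge1/(4\sqrt T)$. So $g_t$ has expected accuracy at least $1/2+3/(32\sqrt T)$. Draw polynomially many such hypotheses, fix their coins, and test them on fresh examples. With high probability, the best one has the required accuracy. ∎
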